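\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\xc}[1]{\medskip\noindent{\em #1}}

\begin{document}

\title{Topological lower bounds for visible and hidden observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed coordinates, the least number of visible observables of a super-linearizable system is the rank of a matrix. We study how far this number can be lowered by smooth changes of variables. We construct polynomial systems in $\R^{4r-1}$ which need $r$ visible observables in all coordinates, although one observable suffices near any finite set of trajectories. We realize the immersion dimension of every closed non-parallelizable manifold as the least number for a quadratic system, and we prove that it is undecidable whether some smooth change of variables lowers the number from four to three. Finally, we exhibit polynomial systems for which passing from $r+1$ visible observables to the least number $r$ multiplies the number of hidden observables by at least $r/2$. All our examples have non-isolated equilibria.
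\end{abstract}

\section{Introduction}

This paper is concerned with systems
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
which become linear once finitely many functions of the state, called observables, are appended to $x$. Belabbas~\cite{B} calls such systems super-linearizable. He divides the observables into the visible ones, which enter the equation for $\dot x$, and the hidden ones, which do not. He proves that the least number of visible observables is the rank of a matrix obtained from any super-linearization in a reduced form. In particular, this number is at most $n$.

This bound is tight in the given coordinates, but other coordinates may do better. For instance, the system
$$
\dot x_1=-2x_1+y^2,\qquad \dot x_2=-3x_2+y^3,\qquad \dot y=-y
$$
needs two visible observables. In the variables $\tilde x_1=x_1-y^3$ and $\tilde x_2=x_2+y^2$, it reads
$$
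\dot{\tilde x}_1=-2\tilde x_1+(y^2+y^3),\qquad \dot{\tilde x}_2=-3\tilde x_2+(y^2+y^3),\qquad \dot y=-y,
$$
and is super-linearized by the visible observable $y^2+y^3$ and the hidden observable $y^3$. The number of visible observables has been proposed as a basis for classifying super-linearizable systems~\cite{B2}, so it is natural to ask for its least value over {\em all} coordinates, and for the price of attaining it.

We show that both questions involve global topology. Our main examples are the parameter-dependent linear systems
$$
\dot w=0,\qquad \dot y=-y+M(w)z,\qquad \dot z=-z,
$$
which are super-linearized by the entries of $M(w)z$. Near a given parameter value $w_0$, Gaussian elimination leaves only $\dim\ker M(w_0)$ observables. Globally, the spaces $\ker M(w)$ may twist as $w$ varies, and we prove that no smooth change of variables undoes this twisting. As a consequence, the coordinate-free number can exceed the local one by a constant fraction of $n$, and no algorithm computes it. A second family of examples shows that, once coordinates are free, minimizing the visible observables can conflict with minimizing the dimension of the linear system.

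The closest earlier results are those of~\cite{B} and of Ko and Belabbas~\cite{KB}, who determine the least total number of observables of a given vector field. Harshana and Belabbas~\cite{HB} show that super-linearizability is preserved by stably tame polynomial automorphisms, but not by all diffeomorphisms. Topological conditions for the {\em existence} of linearizing embeddings are given in~\cite{KA,LOS}; in our examples existence is evident, and topology governs the number of observables. That vector bundles obstruct continuous canonical forms for families of linear systems is classical~\cite{Haz}, and our first example rests on the line bundle that Swan~\cite{Swan} used to produce modules of rank one needing many generators. Our undecidability result is a reduction from a theorem of \v{C}adek, Kr\v{c}\'al, Matou\v{s}ek, Vok\v{r}\'inek and Wagner~\cite{C}; see~\cite{MW} for related results on immersions.

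The proofs proceed as follows. We first attach to a super-linearization a chain of subspaces which do not depend on the state, and bound their dimensions in terms of the number of visible observables (Lemmas~\ref{lem:signals} and~\ref{lem:rank}). The linearizations at {\em all} equilibria must fit into these fixed subspaces. This yields an exact formula for a class of systems (Theorem~\ref{th:formula}), which we evaluate for three choices of $M$ (Theorem~\ref{th:examples}). Lastly, a degree argument in the same subspaces gives the trade-off between visible and hidden observables (Theorem~\ref{th:tradeoff}).

\paragraph*{Notation and conventions}
Smooth means $C^\infty$. A {\em change of variables} is a smooth diffeomorphism $\psi$ of $\R^n$, and $\psi_*f$ is the vector field $f$ in the variables $\psi(x)$. We write $e^{tf}$ for the flow of $f$; all flows below are complete. The Jacobian of a map $F$ is $dF$, the Euclidean norm is $|\cdot|$, and $\Pi:\R^{n+m}\to\R^n$ keeps the first $n$ coordinates. We omit the control term of~\cite{B}. Our lower bounds persist when one is added, as is seen by setting the control to zero.

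\section{Statement of the main results}

We first recall the definitions of~\cite{B}.

\begin{definition}[Super-linearization]
A {\em super-linearization} of~\eqref{eq:sys} with $m$ observables consists of a smooth map $p:\R^n\to\R^m$ and an affine system $\dot\xi=A_\ell\xi+D_\ell$ in $\R^{n+m}$ whose solution with $\xi(0)=(x_0,p(x_0))$ satisfies $\Pi\xi(t)=e^{tf}x_0$, for every $x_0$. Write
$$\Pi A_\ell=\begin{bmatrix}A&G\end{bmatrix},\qquad A\in\R^{n\times n},\quad G\in\R^{n\times m}.$$
The observable $p_j$ is {\em visible} if the $j$th column of $G$ is nonzero, and {\em hidden} otherwise. Their numbers are $m_v$ and $m_h$.
\end{definition}

Note that $m\geq m_v\geq\rank G$. Following~\cite{KA}, we also call a smooth embedding $F:\R^n\to\R^N$ {\em linearizing} if $F\circ e^{tf}=e^{tB}\circ F$ for some matrix $B$. Such an embedding need not contain the state among its components.

\begin{definition}[Coordinate-free counts]
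We denote by $\bar m_v(f)$ and $\bar m(f)$ the least values of $m_v$ and of $m$, respectively, over all changes of variables $\psi$ and all super-linearizations of $\psi_*f$. We denote by $\bar m_e(f)$ the least value of $N-n$ over all linearizing embeddings of $f$.
\end{definition}

Let $M(w)$ be a $q\times q$ matrix of polynomials in $w\in\R^k$, and let $L$ be a constant square matrix. We denote by $f_{M,L}$ the system
\begin{equation}\label{eq:fM}
\dot w=0,\qquad \dot y=-y+M(w)z,\qquad \dot z=-z,\qquad \dot\eta=L\eta,
\end{equation}
where $y,z\in\R^q$ and the decoupled linear state $\eta$ may be absent. Since $p=M(w)z$ satisfies $\dot p=-p$, this system has a super-linearization with $q$ observables.

\begin{definition}[Kernel index]
A continuous map $\beta:\R^k\to\R^{r\times q}$ is {\em admissible} for $M$ if $\beta(w)$ is injective on $\ker M(w)$ for every $w\in\R^k$. The {\em kernel index} $\gamma(M)$ is the least $r$ for which an admissible map exists.
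\end{definition}

Clearly, $\max_w\dim\ker M(w)\leq\gamma(M)\leq q$. Our first result identifies the three counts with the kernel index, provided that suitable linear states are present.

\begin{theorem}\label{th:formula}
Assume that $\det M$ is not identically zero, and let $f=f_{M,L}$. For every $L$, each of $\bar m_v(f)$, $\bar m(f)$ and $\bar m_e(f)$ is at least $\gamma(M)$. If
$$L=L_q:=\begin{bmatrix}-I_q&I_q\\0&-I_q\end{bmatrix},$$
then $\bar m_v(f)=\bar m(f)=\bar m_e(f)=\gamma(M)$.
\end{theorem}

The next result shows how different this number is from the rank of a matrix.

\begin{theorem}\label{th:examples}
The following hold, with all systems of the form~\eqref{eq:fM}.
\begin{enumerate}
\item For every $r\geq2$, there is a system $f$ of degree five in $\R^{4r-1}$ with $\bar m_v(f)=r$ and the following property. For every finite set of states, there are an invariant open set $U$ containing it and a change of variables $\psi$ such that the restriction of $\psi_*f$ to $\psi(U)$ is super-linearized by one observable.
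\item For every closed, connected, non-parallelizable smooth manifold $X$, there is a quadratic system $f$ with
$$\bar m_v(f)=\bar m(f)=\bar m_e(f)=\min\{r: X\text{ immerses in }\R^r\}.$$
\item No algorithm decides, given a polynomial system $f$ with integer coefficients, whether $\bar m_v(f)\leq3$. This holds for the systems with $q=4$, for which four observables suffice in the given coordinates. It also holds for the quadratic systems, with $q$ arbitrary. The same is true of $\bar m$ and $\bar m_e$.
\end{enumerate}
\end{theorem}

Since $\bar m_v(f)\leq n$ for every super-linearizable system~\cite{B}, the gap in item~1 has the largest possible order.

We now turn to hidden observables. In fixed coordinates, $m_v$ and $m$ can be minimized together. Indeed, the observables of any super-linearization must span, modulo affine functions, the components of $f$ and all their iterated Lie derivatives, and the visible ones must span the components of $f$. A basis of the larger space which extends a basis of the smaller one attains both minima. Over all coordinates, this fails.

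\begin{theorem}\label{th:tradeoff}
For all integers $r\geq3$ and $d\geq2$, there is a polynomial system $f$ in $\R^{2r+4}$ with the following properties.
\begin{enumerate}
\item It has a super-linearization with $r$ visible and $rd$ hidden observables. After a polynomial change of variables with polynomial inverse, it has one with $r+1$ visible and $2d$ hidden observables.
\item For every change of variables $\psi$, every super-linearization of $\psi_*f$ satisfies $m_v\geq r$ and $m\geq r+1+2d$. If $m_v=r$, then $m_h\geq rd$.
\end{enumerate}
\end{theorem}

Thus the Pareto-optimal values of $(m_v,m)$ for this system are exactly $(r,\,r+rd)$ and $(r+1,\,r+1+2d)$.

\section{Proof of the main results}

\subsection{Proof of Theorem~\ref{th:formula}}

We start with two lemmas, which are also used for Theorem~\ref{th:tradeoff}. They cover two situations at once. Given a super-linearization of $\psi_*f$ with $m$ observables, we set
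$$F:=\psi,\qquad N:=n+m,\qquad \cS:=\{t\mapsto\Pi e^{tA_\ell}v: v\in\R^N\}.$$
Given instead a linearizing embedding $F:\R^n\to\R^N$, we set $\cS:=\{t\mapsto e^{tB}v:v\in\R^N\}$.

In both cases, $\cS$ is a space of vector-valued exponential polynomials, is closed under differentiation, and has dimension at most $N$. For real $\lambda$, let $\cS_\lambda$ consist of its elements of the form $e^{\lambda t}P(t)$ with $P$ polynomial. Applying a spectral projection to $v$ shows that the terms with exponent $\lambda$ of any element of $\cS$ form an element of $\cS_\lambda$. For $j\geq0$, define the linear subspace
$$T_j(\lambda):=\{c:\ e^{\lambda t}(ct^j+P(t))\in\cS\text{ for some polynomial }P\text{ of degree}<j\},$$
where $P=0$ if $j=0$. Applying $\frac d{dt}-\lambda$, and filtering $\cS_\lambda$ by degree, we get
\begin{equation}\label{eq:flag}
T_0(\lambda)\supseteq T_1(\lambda)\supseteq\cdots\qquad\text{and}\qquad\dim\cS_\lambda=\sum_{j\geq0}\dim T_j(\lambda).
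\end{equation}

\begin{lemma}\label{lem:signals}
Let $a$ be an equilibrium of $f$ and $J=df(a)$. For all $x,v\in\R^n$, the functions $t\mapsto F(e^{tf}x)-F(a)$ and $t\mapsto dF(a)e^{tJ}v$ belong to $\cS$.
\end{lemma}

\begin{proof}
The difference of two solutions of an affine system solves its linear part, which gives the first claim. For the second, take $x=a+\varepsilon v$, divide by $\varepsilon$ and let $\varepsilon\to0$. A finite-dimensional space of functions is closed under pointwise limits.
\end{proof}

\begin{lemma}\label{lem:rank}
Consider a super-linearization of $\psi_*f$. Let $a$ be an equilibrium of $f$, $J=df(a)$ and $\lambda\in\R$. Then
$$\dim T_0(\lambda)\leq\rank G+\dim\ker(J-\lambda I).$$
If $\lambda$ is a semisimple eigenvalue of $J$, then also $\dim T_1(\lambda)\leq\rank G$.
\end{lemma}

\begin{proof}
Every $\sigma\in\cS$ satisfies $\dot\sigma(t)-A\sigma(t)\in\im G$. Differentiating the identity that defines a super-linearization at $t=0$ gives $\psi_*f(x)=Ax+Gp(x)+\Pi D_\ell$, as in~\cite[Theorem 1]{B}. Hence the Jacobian of $\psi_*f$ at $\psi(a)$, which is similar to $J$, is $\tilde J=A+G\,dp(\psi(a))$. It follows that
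\begin{equation}\label{eq:inG}
\dot\sigma(t)-\tilde J\sigma(t)\in\im G\quad\text{for all }\sigma\in\cS\text{ and all }t.
\end{equation}
Set $K=\tilde J-\lambda I$. For $c\in T_0(\lambda)$,~\eqref{eq:inG} gives $Kc\in\im G$, which proves the first bound.

For $c\in T_1(\lambda)$, apply~\eqref{eq:inG} to a function $e^{\lambda t}(ct+c')\in\cS$. We get $Kc\in\im G$ and $c-Kc'\in\im G$. If $\lambda$ is semisimple, then $\R^n=\ker K\oplus\im K$; let $\pi$ be the projection onto the first summand. The map $c\mapsto(Kc,\pi c)$ is injective and sends $T_1(\lambda)$ into $(\im G\cap\ker\pi)\times\pi(\im G)$, a space of dimension $\rank G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:formula}]
{\em Lower bounds.} Each point $a_w=(w,0,0,0)$ is an equilibrium of~\eqref{eq:fM}. Its Jacobian $J_w$ satisfies
$$\ker(J_w+I)=Y\oplus\{(0,0,z,0):z\in\ker M(w)\},$$
where $Y:=\{(0,y,0,\eta):L\eta=-\eta\}$ does not depend on $w$. By Lemma~\ref{lem:signals}, the injective map $dF(a_w)$ sends this kernel into the fixed space $T:=T_0(-1)$.

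Let $C_w$ be the orthogonal complement of $dF(a_w)Y$ in $T$. These spaces form a vector bundle of rank $\dim T-\dim Y$ over $\R^k$, which is trivial since $\R^k$ is contractible. Let $\beta(w)z$ be the coordinates, in a global frame, of the orthogonal projection of $dF(a_w)(0,0,z,0)$ onto $C_w$. If $z\in\ker M(w)$ and $\beta(w)z=0$, then $dF(a_w)(0,0,z,0)$ lies in $T$ and is orthogonal to $C_w$. It thus lies in $dF(a_w)Y$, and so $z=0$. Hence $\beta$ is admissible and
\begin{equation}\label{eq:T}
\dim T-\dim Y\geq\gamma(M).
\end{equation}

Now fix $w$ with $M(w)$ invertible, so that $\ker(J_w+I)=Y$. For a super-linearization, Lemma~\ref{lem:rank} and~\eqref{eq:T} give $m\geq m_v\geq\rank G\geq\gamma(M)$. For a linearizing embedding, $\cS$ contains the $n$-dimensional space of functions $dF(a_w)e^{tJ_w}v$ and the space of functions $e^{-t}c$ with $c\in T$. Their intersection has dimension $\dim Y$. Therefore $N\geq n+\dim T-\dim Y\geq n+\gamma(M)$.

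\xc{Upper bounds.} Let $L=L_q$ and $r=\gamma(M)\leq q$. The state $\eta$ contains a decoupled subsystem
$$\dot y'=-y'+z',\qquad \dot z'=-z',\qquad y',z'\in\R^r,$$
and we leave its other entries unchanged. Let $\beta$ be admissible with $r$ rows. This means that $\left[\begin{smallmatrix}M\\-\beta\end{smallmatrix}\right]$ has full column rank everywhere, so by Whitney's approximation theorem we can take $\beta$ smooth. The orthogonal complement of the image of this matrix is a trivial bundle over $\R^k$. Appending a smooth frame of it and inverting, we get a smooth map $P:\R^k\to GL(q+r)$ with
$$P\begin{bmatrix}M\\-\beta\end{bmatrix}=\begin{bmatrix}I_q\\0\end{bmatrix}.\qquad\text{Write}\quad P\begin{bmatrix}0\\I_r\end{bmatrix}=\begin{bmatrix}P_1\\P_2\end{bmatrix},$$
where $P_2$ is $r\times r$. Replace $(y,y',z,z')$ by
$$\begin{bmatrix}y_1\\y_2\end{bmatrix}=P(w)\begin{bmatrix}y\\y'\end{bmatrix},\qquad z_2=z'+\beta(w)z,\qquad z_1=z+P_1(w)z_2.$$
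This is a change of variables. Using $\dot w=0$ and $z'=z_2-\beta z$, we find
$$\dot y_1=-y_1+z_1,\qquad\dot y_2=-y_2+P_2(w)z_2,\qquad\dot z_1=-z_1,\qquad\dot z_2=-z_2.$$
The $r$ observables $p=P_2(w)z_2$ satisfy $\dot p=-p$ and super-linearize this system. The new variables together with $p$ also form a linearizing embedding in $\R^{n+r}$. All three counts are therefore at most $r$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:examples}}

Quadratic systems are obtained from Higman's linearization trick~\cite{Hig}.

\begin{lemma}\label{lem:affine}
From a square polynomial matrix $M$, one can construct a square matrix $M'$ with affine entries, $\det M'=\det M$ and $\gamma(M')=\gamma(M)$. If $M$ has integer coefficients, so does $M'$, and the construction is effective.
\end{lemma}

\begin{proof}
Suppose that the entry $(i,j)$ of $M$ contains a term $ab$, with $a,b$ non-constant monomials. Set
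$$M'=\begin{bmatrix}M-ab\,e_ie_j^\top&a\,e_i\\-b\,e_j^\top&1\end{bmatrix}.$$
Then $\det M'=\det M$ and $\ker M'(w)=\{(z,b(w)z_j):z\in\ker M(w)\}$. Composing with $z\mapsto(z,bz_j)$, or with the projection onto $z$, converts admissible maps for one matrix into admissible maps for the other. This step lowers by one the sum of $\deg-1$ over all non-constant terms, so repeating it yields affine entries.
\end{proof}

In each of the three items we take $M=R^\top R$ for a rectangular polynomial matrix $R$, so that $\ker M(w)=\ker R(w)$.

\begin{proof}[Proof of item 1]
Identify $z\in\R^r$ and $w\in\R^{2r-1}$, through their coefficients, with polynomials of degrees at most $r-1$ and $2r-2$ in an auxiliary variable. Let $\partial$ denote the derivative in this variable, and set
$$R(w)z=\big(z\,\partial w-2w\,\partial z,\ (|w|^2-1)z\big).$$
Let $f$ be the system~\eqref{eq:fM} without the state $\eta$. It has degree five and dimension $4r-1$, and $M(0)=I$.

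For $z\neq0$, we have $\partial(w/z^2)=(z\,\partial w-2w\,\partial z)/z^3$. Thus $z\in\ker M(w)$ if and only if $w=\pm z^2/|z^2|$. In particular, every kernel has dimension at most one. If $\beta$ is admissible, then
$$z\mapsto\beta\big(z^2/|z^2|\big)z$$
is an odd, continuous, nowhere vanishing map on the sphere $S^{r-1}$. By the Borsuk--Ulam theorem, $\beta$ has at least $r$ rows. Theorem~\ref{th:formula} gives $\bar m_v(f)\geq r$, and the observables $M(w)z$ give equality.

Now take finitely many states, and disjoint small balls centered at the distinct values of $w$ among them. Since $\rank M\geq r-1$, Gaussian elimination provides on each ball smooth invertible matrices $P,Q$ with
$$PMQ^{-1}=\operatorname{diag}(1,\ldots,1,a(w)).$$
Changing the signs of their last rows only affects the sign of $a$, so we can assume that $P$ and $Q$ have positive determinants. They are then homotopic to the identity on each ball. After shrinking the balls, they therefore extend to smooth maps $\R^{2r-1}\to GL(r)$. Let $\psi(w,y,z)=(w,Py,Qz)$, and let $U$ be the set of states with $w$ in one of the smaller open balls. On $\psi(U)$, the only nonlinear term is $p=a(w)(Qz)_r$, and $\dot p=-p$.
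\end{proof}

\begin{proof}[Proof of item 2]
By the Nash--Tognoli theorem~\cite[Theorem 14.1.10]{BCR}, every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. We can thus assume that $X=h^{-1}(0)\subset\R^k$ for a polynomial map $h$ with $\ker dh(w)=T_wX$ at each $w\in X$. Set
$$R(w)z=\big(dh(w)z,\ |h(w)|^2z\big),\qquad z\in\R^k.$$
Then $\ker M(w)=T_wX$ on $X$, and $M(w)$ is invertible elsewhere.

An admissible map with $r$ rows restricts to a fiberwise injective bundle map $TX\to X\times\R^r$. Conversely, such a bundle map, composed with the orthogonal projections $\R^k\to T_wX$, is a continuous matrix function on $X$, and any continuous extension of it to $\R^k$ is admissible. Hence $\gamma(M)$ is the least $r$ for which such a bundle map exists. Since $X$ is not parallelizable, $\gamma(M)>\dim X$.

The derivative of an immersion in $\R^r$ is such a bundle map. Hirsch's theorem~\cite{Hir} states that, for $r>\dim X$, the existence of such a bundle map implies that $X$ immerses in $\R^r$. Thus $\gamma(M)$ is the immersion dimension of $X$. We conclude by Lemma~\ref{lem:affine} and Theorem~\ref{th:formula} with $L=L_q$.
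\end{proof}

For item~3, we use the following case of~\cite[Theorem 1.1(a)]{C}: {\em for a fixed triangulation of $S^2$, no algorithm decides, given finite simplicial complexes $X_0\subseteq X$ and a simplicial map $\varphi:X_0\to S^2$, whether $\varphi$ extends continuously to $X$.} We first restate it in terms of retractions. Let $\Sigma$ be the boundary of the tetrahedron with vertices $1,2,3,4$.

\begin{lemma}\label{lem:retract}
No algorithm decides, given a finite simplicial complex $Z$ whose subcomplex induced on the vertices $1,2,3,4$ is $\Sigma$, whether $Z$ retracts onto $\Sigma$.
\end{lemma}

\begin{proof}
Sending the vertices of one triangle of the triangulated $S^2$ to $1,2,3$, and all others to $4$, defines a simplicial map to $\Sigma$ of degree $\pm1$. It is a homotopy equivalence, so we can assume that $\varphi$ takes values in $\Sigma$. We take the vertices of $X$ distinct from those of $\Sigma$.

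Let $Z_0$ consist of $\Sigma$ and all faces of the simplices $\sigma\cup\varphi(\sigma)$, $\sigma\in X_0$, and let $Z=X\cup Z_0$. Then $X\cap Z_0=X_0$, and the subcomplex of $Z$ induced on $1,2,3,4$ is $\Sigma$. The map $\varphi$ and the identity of $\Sigma$ define a simplicial retraction $Z_0\to\Sigma$. An extension of $\varphi$ to $X$ glues with it to a retraction $Z\to\Sigma$.

Conversely, the inclusion of $X_0$ in $Z_0$ is homotopic to $\varphi$ along straight segments. Hence a retraction $Z\to\Sigma$ restricts to a map on $X$ which, on $X_0$, is homotopic to $\varphi$. By the homotopy extension property, $\varphi$ extends to $X$.
\end{proof}

\begin{proof}[Proof of item 3]
Let $Z$ be as in Lemma~\ref{lem:retract}, with vertices $1,\ldots,k$, realized in the standard simplex of $\R^k$. It is the zero set in the nonnegative orthant of
$$h(t)=\Big(\sum_it_i-1\Big)^2+\sum_{\sigma\notin Z}\ \prod_{i\in\sigma}t_i,$$
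where $\sigma$ runs over the nonempty sets of vertices which are not simplices. Set
$$u(t)=(t_1-t_4,\ t_2-t_4,\ t_3-t_4),\qquad c(t)=\sum_{i>4}t_i.$$
On $Z$, the function $c$ vanishes exactly on $\Sigma$. The map $u$ identifies $\Sigma$ with the boundary of a tetrahedron surrounding the origin of $\R^3$. Therefore $Z$ retracts onto $\Sigma$ if and only if $u|_\Sigma$ extends to a continuous map $Z\to\R^3\setminus\{0\}$.

For $w\in\R^k$, let $t=(w_1^2,\ldots,w_k^2)$. For $z=(a,b)\in\R^3\times\R$, set
$$R(w)z=\big(c(t)a-b\,u(t),\ h(t)z\big).$$
Then $M$ is a $4\times4$ polynomial matrix with integer coefficients, computable from $Z$, and
$$\ker M(w)=\begin{cases}\R^3\times\{0\}&\text{if }t\in\Sigma,\\ \R\cdot(u(t),c(t))&\text{if }t\in Z\setminus\Sigma,\\ \{0\}&\text{if }t\notin Z.\end{cases}$$
We claim that $\gamma(M)\leq3$ if and only if $u|_\Sigma$ extends to $Z$ without zeros.

Assume that $\beta=\begin{bmatrix}\beta_1&\beta_2\end{bmatrix}$ is admissible, with $\beta_1$ of size $3\times3$. We view it as a function on $Z$ through $w_i=\sqrt{t_i}$. At every point of $Z$, $(u,c)$ is a nonzero element of the kernel, so $\rho=\beta_1u+c\beta_2$ has no zeros. On $\Sigma$, the matrix $\beta_1$ is invertible and $\rho=\beta_1u$. Since $\pi_2(GL(3))=0$, the map $\beta_1|_\Sigma$ is homotopic in $GL(3)$ to a constant $C$. Thus $C^{-1}\rho|_\Sigma$ is homotopic to $u|_\Sigma$ in $\R^3\setminus\{0\}$. By the homotopy extension property, $u|_\Sigma$ extends without zeros.

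Conversely, let $\rho:Z\to\R^3\setminus\{0\}$ extend $u|_\Sigma$. We have $|\rho-u|<|u|$ near $\Sigma$. Interpolating there with a cutoff function, we can assume that $\rho=u$ on a neighborhood of $\Sigma$. Set $\beta_1=I$, and set $\beta_2=(\rho-u)/c$ off $\Sigma$ and $\beta_2=0$ on $\Sigma$. The matrix $\beta=\begin{bmatrix}\beta_1&\beta_2\end{bmatrix}$ is continuous on $Z$, is injective on $\R^3\times\{0\}$, and sends $(u,c)$ to $\rho\neq0$. Extending it continuously to $\R^k$ and substituting $t_i=w_i^2$ gives an admissible map. This proves the claim.

By Theorem~\ref{th:formula}, each of the three counts of $f_{M,L_4}$ is at most three if and only if $Z$ retracts onto $\Sigma$. By Lemma~\ref{lem:retract}, this is undecidable. Applying Lemma~\ref{lem:affine} before Theorem~\ref{th:formula} gives the statement for quadratic systems.
\end{proof}

\subsection{Proof of Theorem~\ref{th:tradeoff}}

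The state consists of $w\in\R^{r-1}$, the scalars $\theta,s_1,s_2,z$, and $y\in\R^{r-1}\times\R\times\R$, so that $n=2r+4$. With $\rho:=1-|w|^2$, the system is
\begin{equation}\label{eq:trade}
\begin{cases}
\dot w=0,\qquad\dot\theta=0,\\
\dot s_1=-s_1+s_2,\qquad\dot s_2=-s_2,\qquad\dot z=-d\,z,\\
\dot y=-d\,y+(w,0,0)\,z+(\theta w,\rho,0)\,s_1^d.
\end{cases}
\end{equation}

\begin{proof}[Proof of item 1]
The monomials $g_i=s_1^{d-i}s_2^i$, $0\leq i\leq d$, satisfy $\dot g_i=-d\,g_i+(d-i)g_{i+1}$, where $g_{d+1}:=0$. Hence~\eqref{eq:trade} is super-linearized by the $r$ visible observables $w_j(z+\theta g_0)$ and $\rho g_0$, together with the $rd$ hidden observables $\theta w_jg_i$ and $\rho g_i$. Here $1\leq j\leq r-1$ and $1\leq i\leq d$.

Now set $y=P\tilde y$, where
$$P=\begin{bmatrix}I_{r-1}&0&w\\0&1&0\\-w^\top&-\theta&\rho\end{bmatrix}.$$
Since $\det P=\rho+|w|^2=1$, this change of variables and its inverse are polynomial. We have $P(\rho w,0,|w|^2)=(w,0,0)$ and $P(0,\rho,\theta)=(\theta w,\rho,0)$, so that
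$$\dot{\tilde y}=-d\,\tilde y+\big(\rho wz,\ \rho g_0,\ |w|^2z+\theta g_0\big).$$
The $r+1$ entries of the last vector serve as visible observables. The $2d$ functions $\rho g_i$ and $\theta g_i$, $1\leq i\leq d$, serve as hidden ones.
\end{proof}

\begin{proof}[Proof of item 2]
Fix $\psi$ and a super-linearization of $\psi_*f$, and write $T_j=T_j(-d)$. Let $a_{w,\theta}$ be the equilibrium with parameters $(w,\theta)$ and all other coordinates zero. We proceed in three steps.

\xc{Step 1: counting.} At $a_{0,0}$, the Jacobian has the eigenvalues $0$, $-1$ and $-d$, with multiplicities $r$, $2$ and $r+2$, and the last one is semisimple. By Lemma~\ref{lem:signals}, $\dim\cS_0\geq r$, $\dim\cS_{-1}\geq2$ and $\dim T_0\geq r+2$. From $\dim\cS\leq n+m$,~\eqref{eq:flag} and Lemma~\ref{lem:rank}, we obtain
\begin{equation}\label{eq:count}
m\geq\sum_{j=1}^{d+1}\dim T_j\qquad\text{and}\qquad m_v\geq\dim T_1.
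\end{equation}

\xc{Step 2: vectors in $T_1$ and $T_{d+1}$.} Let $\Phi(w,\theta):\R^{r+1}\to\R^n$ be the partial derivative of $\psi$ with respect to $y$ at $a_{w,\theta}$. It is injective. Set
$$\sigma(w)=\Phi(w,0)(w,0,0),\qquad\tau(w)=\Phi(w,0)(0,1,0).$$
The linearization at $a_{w,0}$ has a solution with $z=e^{-dt}$, $y=te^{-dt}(w,0,0)$ and all other components zero. By Lemma~\ref{lem:signals}, $\sigma(w)\in T_1$ for all $w$.

Next, let $v=(\theta w,\rho,0)$, and let $x(t)$ be the solution of~\eqref{eq:trade} with parameters $(w,\theta)$ and
$$s_1=te^{-t},\qquad s_2=e^{-t},\qquad z=0,\qquad y=\frac{t^{d+1}e^{-dt}}{d+1}\,v.$$
Taylor's formula, to order $d$ in $s=(s_1,s_2)$ and to first order in $y$, gives
$$\psi(x(t))-\psi(a_{w,\theta})=\sum_{i=1}^de^{-it}Q_i(t)+\frac{t^{d+1}e^{-dt}}{d+1}\,\Phi(w,\theta)v+O\big(|s|^{d+1}+|s||y|+|y|^2\big)$$
as $t\to\infty$, where $Q_i$ is a polynomial of degree at most $i$. The left-hand side belongs to $\cS$ by Lemma~\ref{lem:signals}. The remainder is thus an exponential polynomial, and since it is $o(e^{-dt})$, it has no term with exponent $-d$. Extracting the terms with exponent $-d$ shows that $\Phi(w,\theta)v\in T_{d+1}$.

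Taking $\theta=0$ gives $\tau(w)\in T_{d+1}$ for $|w|\neq1$, and by continuity for all $w$. Taking $|w|=1$, dividing by $\theta$ and letting $\theta\to0$ gives $\sigma(w)\in T_{d+1}$. In summary,
\begin{equation}\label{eq:high}
\tau(w)\in T_{d+1}\text{ for all }w,\qquad\sigma(w)\in T_{d+1}\text{ for }|w|=1.
\end{equation}
In particular, $\dim T_{d+1}\geq2$. Moreover, $T_1$ contains $\tau(0)$ and the image of the derivative of $\sigma$ at $0$. Together, these span $\Phi(0,0)(\R^r\times\{0\})$, so $\dim T_1\geq r$.

\xc{Step 3: if $\dim T_1=r$, then $T_{d+1}=T_1$.} Assume to the contrary that there is $c\in T_1\setminus T_{d+1}$. Over the closed unit ball $D\subset\R^{r-1}$, the spaces $T_1/\R\tau(w)$ form a trivial bundle of rank $r-1$. We can thus choose surjective linear maps $\pi_w:T_1\to\R^{r-1}$, smooth in $w\in D$, with kernel $\R\tau(w)$.

Since $\Phi$ is injective, the map $w\mapsto\pi_w\sigma(w)$ vanishes only at $w=0$, and its derivative there is invertible. Its restriction $\partial D\to\R^{r-1}\setminus\{0\}$ therefore has degree $\pm1$. By~\eqref{eq:high}, the map $w\mapsto\pi_wc$ has no zero in $D$, so its restriction to $\partial D$ has degree $0$. For $w\in\partial D$ and $0<\alpha\leq1$,~\eqref{eq:high} also shows that $(1-\alpha)\sigma(w)+\alpha c$ lies outside $T_{d+1}$, and hence outside $\ker\pi_w$. The two restrictions are thus homotopic, which is a contradiction.

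\medskip
We can now conclude. By~\eqref{eq:count} and Step~2, $m_v\geq r$. If $\dim T_1=r$, then Step~3,~\eqref{eq:flag} and~\eqref{eq:count} give $m\geq r(d+1)$, which is at least $r+1+2d$ because $r\geq3$. This case occurs whenever $m_v=r$, and then $m_h\geq rd$. If instead $\dim T_1\geq r+1$, then $\dim T_j\geq2$ for $2\leq j\leq d+1$ gives $m\geq r+1+2d$.
\end{proof}

\section{Summary and outlook}

We have studied the least number of visible observables of a system over all smooth coordinates. For the systems~\eqref{eq:fM} with $L=L_q$ and $\det M\not\equiv0$, it equals the least number of observables, the least codimension of a linearizing embedding, and the topological index $\gamma(M)$. It follows that the rank formula of~\cite{B} has no computable counterpart over all smooth coordinates, even for quadratic systems. We have also shown that attaining the least number of visible observables can increase the dimension of the linear system by an arbitrarily large factor.

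Two questions are not settled here. First, our lower bounds apply in particular to polynomial changes of variables, but the upper bound of Theorem~\ref{th:formula} uses smooth ones. We therefore do not claim items~2 and~3 of Theorem~\ref{th:examples} for the counts taken over polynomial automorphisms only. Second, our obstructions come from continuous families of equilibria, and it would be interesting to know whether the trade-off of Theorem~\ref{th:tradeoff} can occur when all equilibria are isolated.

\end{document}
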